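# Sharp Rates for Tracing the General Parametric Center, with Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan and Freund trace the analytic center of a shrinking system $(A+\alpha B)x\le b+\alpha d$ of $m$ inequalities, and give a bound of order $mk$ iterations per digit when $k$ inequalities vary. We determine how far this rate can be improved. Let $\rho$ be the rank of $[B,d]$. Consider methods that stay near the path of centers and advance, in each iteration, within an affine subspace of fixed dimension $p$. For $p<\rho\le m/2$, the best possible worst-case number of iterations per digit is $\Theta\big(\rho\,(m/\sqrt\rho)^{1/(p+1)}\big)$. This is $m\sqrt\rho$ without a predictor and $m^{1/2}\rho^{3/4}$ for piecewise-linear paths. For $n\times n$ von Neumann models the two rates are $n^{3/2}$ and $n^{5/4}$.

The upper bound uses an exact step-length search and has an additive term independent of the accuracy, polynomial in the bit length for rational data. The lower bound uses denominators that vanish at the optimum. A second construction has denominators constant within a factor of two and only $O(\gamma^{-3})$ varying inequalities. For any fixed $\gamma>0$ and large $m$, it forces $m^{1-\gamma}$ iterations to halve the gap. All lower bounds concern following this path, rather than solving fractional programs by other means.

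## 1 Introduction

Consider $m$ linear inequalities in $\mathbf R^n$ whose strict solutions form a nonempty bounded set. Their *(analytic) center* is the point that maximizes the sum of the logarithms of the slacks. The *general parametric center problem* of Tan and Freund [17] asks for approximations to the solutions $\hat x_\alpha$ of

$$CP(\alpha):\qquad \psi(\alpha)=\max\Big\{\sum_{i=1}^m\ln s_i\ \Big|\ (A+\alpha B)x+s=b+\alpha d,\ s>0\Big\}$$

as $\alpha$ increases from $0$ toward the end $\alpha^*$ of the path. Suppose $B$ has $k$ nonzero rows and $[B,d]$ has $l$. For their Algorithm PCP, Tan and Freund state a bound of $O(m(\sqrt l+k))$ iterations, with a data-dependent constant, for each halving of the gap $\alpha^*-\alpha$. For linear programming, Renegar [15] needs only $O(\sqrt m)$. We ask how much of the difference is forced by the path.

Ye [18] computes the growth rate of an $m\times n$ von Neumann model of bit length $L$ to $t$ bits in $O((m+n)(L+\min(m,n)\,t))$ iterations, which is again quadratic per digit. Freund and Jarre [7], Nesterov and Nemirovskii [14] and Nemirovski [11,12] give polynomial methods for fractional programs. The square-root estimates in this literature use modified paths and regularity conditions on the denominators. For linear programming, repeated inequalities give long central paths [6], and counting segments near the path gives lower bounds for whole classes of methods [2,3]. On a fixed linear program, however, the number of segments needed stays bounded as the gap tends to zero.

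We show that the general problem behaves differently, and we find its exact worst-case rate. The main tool is a structure theorem. Near $\alpha^*$, every shrinking system has a self-similar limit, whose center satisfies a family of exact identities. These bound the derivatives of the path, and a simplex with $0,\pm1$ data attains the resulting rate. To our knowledge, neither this rate nor the nearly linear lower bound for a fixed number of well-conditioned ratios was known.

### Notation

We write $e$ for the vector of ones, $S=\mathrm{diag}(s)$, and $\|\cdot\|$ for the Euclidean norm. The positive constants $c_p,C_p$ depend only on $p$ and may change from line to line. Put

$$w(x)=Bx-d,\qquad s(\alpha,x)=b-Ax-\alpha w(x),\qquad \rho=\operatorname{rank}[B,d]\le\min\{l,\,k+1\}.$$

The $w_i$ are the *denominators* of the associated fractional program. The Newton decrement of $x$ in $CP(\alpha)$ is $\tau_\alpha(x)$; see the Appendix. With $\hat s_\alpha=s(\alpha,\hat x_\alpha)$, we call $x$ an *approximate center* for $\alpha$ if

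$$\|\hat S_\alpha^{-1}s(\alpha,x)-e\|\le 1/2. \tag{1}$$

The path produced in [17, Theorem 2.2] satisfies (1) with $0.38$ in place of $1/2$.

A *$p$-flat* is an affine subspace of dimension at most $p$. For $0<\varepsilon<\alpha^*$, let $N_p(\varepsilon)$ be the least number of $p$-flats whose union contains an approximate center for every $\alpha\in[0,\alpha^*-\varepsilon]$. Thus:

- $N_0$ is a lower bound on the iterations of any method whose iterate remains an approximate center while $\alpha$ is increased, as in Algorithm PCP.
- $N_1$ is a lower bound on the number of segments in any polygonal path of approximate centers, however it is parametrized.
- $N_p$ does the same for arcs of degree $p$, and for methods that combine $p$ search directions.

Recentering at a fixed $\alpha$ is free in this count.

### Assumptions

We use the assumptions of [17] throughout. Let $\mathcal X=\{x\mid Ax\le b\}$.

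**Assumption 1.** The set $\{x\mid Ax<b\}$ is nonempty and bounded.

**Assumption 2.** On $\mathcal X$ we have $w(x)\ge0$ and $w(x)\ne0$.

Let $\alpha^*$ be the supremum of the $\alpha$ for which $s(\alpha,x^0)>0$ for some $x^0\in\mathcal X$. Then $0<\alpha^*<\infty$. This is the optimal value of the fractional program whenever centers exist up to that value, as they do in all our examples.

For $0\le\alpha<\alpha^*$, the set $\mathcal X_\alpha=\{x\mid s(\alpha,x)\ge0\}$ lies in $\mathcal X$. Otherwise a segment from $x^0$ would leave $\mathcal X$ at a point where $s(0,\cdot)\ge s(\alpha,\cdot)>0$, which is impossible. Hence the polytopes $\mathcal X_\alpha$ shrink and $\psi$ is nonincreasing.

**Remark:** The constant $c_0=u/v$ in [17, Theorem 2.3] needs a correction. For the system $0\le x\le1$, $\alpha\le1$, $\alpha x\le\eta$, that theorem would give $1\le8\eta$ for every small $\eta>0$. Its proof is valid with the constant $\kappa$ of Theorem 2.4 below. We do not use that theorem.

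Section 2 states the results and the algorithm, and Section 3 gives applications. Section 4 contains the main proofs. Standard facts on centers are collected in the Appendix.

## 2 Main Results

Fix an integer $p\ge0$ and define

$$\Gamma_p(m,\rho)=\big(m\,\rho^{\,p+1/2}\big)^{1/(p+1)}=\rho\,(m/\sqrt\rho)^{1/(p+1)}.$$

**Theorem 2.1 (Upper Bound).** *Algorithm PCP($p$) of Section 2.1 reaches $\alpha^*-\varepsilon$ in at most*

$$C_p\,\Gamma_p(m,\rho)\ln(\alpha^*/\varepsilon)+K$$

*iterations, and the same bound holds for $N_p(\varepsilon)$. Here $K$ depends on $p$ and the data but not on $\varepsilon$. For rational data and fixed $p$, it is polynomially bounded in the bit length. If $\rho\le p$, then $N_p(\varepsilon)$ is bounded as $\varepsilon\to0$.*

For the lower bound, take variables $x_1,\dots,x_{\rho-1},y_1,\dots,y_{m-\rho}$. Abbreviate $x_0=1$ and $x_\rho=\sum_jy_j$, and consider

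$$x_i\le(1-\alpha)x_{i-1}\quad(1\le i\le\rho),\qquad y_j\ge0\quad(1\le j\le m-\rho). \tag{2}$$

**Theorem 2.2 (Lower Bound).** *Let $p<\rho\le m/2$. System (2) satisfies Assumptions 1 and 2, with rank $\rho$, $l=k+1=\rho$ and $\alpha^*=1$. For every $\varepsilon\in(0,1)$,*

$$N_p(\varepsilon)\ge c_p\,\Gamma_p(m,\rho)\ln(1/\varepsilon).$$

Renegar obtains his rate by repeating the varying inequality, which changes the path. The next theorem measures what this device can achieve.

**Theorem 2.3 (Repeated Inequalities).** *(i) If each varying inequality is written $\lceil m/l\rceil$ times, the bound of Theorem 2.1 holds for the new system with $\Gamma_p(\sqrt{ml},\rho)$ in place of $\Gamma_p(m,\rho)$. For $l=\rho$ this equals $\rho\,m^{1/(2p+2)}$.*

*(ii) Let $p<\rho\le m/2$. However often each inequality of (2) is repeated, $N_p(\varepsilon)\ge c_p\,\rho\,m^{1/(2p+2)}\ln(1/\varepsilon)$.*

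For fixed $\rho$ and $p\ge1$, Theorem 2.1 eventually gives $O(\sqrt m)$ iterations per digit. One might expect this rate from the start when the denominators are nearly constant. In fact the factor $m$ of [17] is then almost optimal, so the term $K$ cannot be dropped.

**Theorem 2.4 (Well-Conditioned Denominators).** *Say that a system has condition at most $\kappa$ if $\max_{\mathcal X}w_i\le\kappa\min_{\mathcal X}w_i$ for all $i$.*

*(i) On such a system, Algorithm PCP($p$) takes at most $1+60\,m\ln(\kappa\alpha^*/\varepsilon)$ iterations.*

*(ii) Fix $p$ and $\gamma\in(0,1)$. For all sufficiently large $m$ there is a system of $m$ inequalities satisfying Assumptions 1 and 2, with condition at most $2$ and $l=O(\gamma^{-3})$, for which $N_p(\alpha^*/2)\ge m^{1-\gamma}$.*

Part (i) is a potential argument of a known kind (compare [18]) and is included for comparison. Part (ii) excludes every bound of the form $f(k,l,\kappa)\,m^{0.99}$ per halving for this path.

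### 2.1 A Parametric Center Algorithm

The algorithm combines a power series predictor [10] with the step rule of Mizuno, Todd and Ye [9]. For weights $\omega>0$, let $x^\omega(\alpha)$ be the maximizer of $\sum_i\omega_i\ln s_i(\alpha,x)$.

**Algorithm PCP($p$)**

INPUT: $A,B,b,d$, a target $\alpha^{upper}=\alpha^*-\varepsilon$, and $\bar x$ with $\tau_0(\bar x)\le1/300$.

INITIALIZATION: Set $\alpha=0$.

ITERATION: Perform Steps 1–4 while $\alpha<\alpha^{upper}$.

**Step 1.** Let $\bar s=s(\alpha,\bar x)$, and let $\Pi$ be the orthogonal projector onto the range of $M=\bar S^{-1}(A+\alpha B)$. Set $\omega=e-\Pi e$. [Then $\bar x=x^\omega(\alpha)$ and $\|\omega-e\|=\tau_\alpha(\bar x)$.]

**Step 2.** For $j\in\{0,p\}$, let $X_j(h)$ be the Taylor polynomial of degree $j$ of $h\mapsto x^\omega(\alpha+h)$ at $h=0$.

**Step 3.** Find the largest $\beta_j\le\alpha^{upper}-\alpha$ such that, for all $h\in[0,\beta_j]$, the point $X_j(h)$ is strictly feasible at $\alpha+h$ and $\tau_{\alpha+h}(X_j(h))\le1/20$. Select the $j$ with the larger $\beta_j$.

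**Step 4.** Set $\alpha\leftarrow\alpha+\beta_j$, and let $\bar x$ be the Newton iterate from $X_j(\beta_j)$ in $CP(\alpha)$.

By Lemma A.1, the arcs consist of approximate centers and Step 4 restores $\tau_\alpha(\bar x)\le1/300$. Each arc lies in a $p$-flat, so $N_p(\varepsilon)$ is at most the number of iterations. Steps 1, 2 and 4 each need one $n\times n$ factorization. Step 3 is a one-dimensional search, whose cost we do not count.

### 2.2 Complexity Analysis of the Short Steps

We first give an estimate that holds along the whole path.

**Lemma 2.1** *For $0\le\alpha'<\alpha^*$, at most $1+60(\psi(0)-\psi(\alpha'))$ iterations start in $[0,\alpha']$.*

**Proof:** Let $r=\bar S^{-1}w(\bar x)\ge0$ and $0\le h\le1/(50\|r\|_1)$. The ellipsoid $\{\bar x+v\mid\|Mv\|\le1\}$ lies in $\mathcal X$, where $w\ge0$. Hence $|B_iv|\le w_i(\bar x)\|Mv\|$, as in [17, Lemma 4.2].

At $(\alpha+h,\bar x)$ the scaled matrix is $M'=D(M+h\bar S^{-1}B)$, where $D=\mathrm{diag}(1/(1-hr_i))$. Therefore $\|M'v\|\ge\frac{49}{50}\|Mv\|$ and

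$$|e^TM'v|\le|e^TMv|+|e^T(D-I)Mv|+h|e^TD\bar S^{-1}Bv|\le\Big(\frac1{300}+\frac2{49}\Big)\|Mv\|.$$

It follows that $\tau_{\alpha+h}(\bar x)\le1/20$. For $h=1/(50\|r\|_1)$, Lemma A.1 gives

$$\psi(\alpha+h)\le\sum_i\ln\big(\bar s_i(1-hr_i)\big)+0.0013\le\psi(\alpha)-1/60.$$

So every iteration except the last lowers $\psi$ by at least $1/60$. *Q.E.D.*

**Proof of Theorem 2.4(i):** By compactness, some $x^*\in\mathcal X$ has $s(\alpha^*,x^*)\ge0$. Put $\alpha=\alpha^*-\varepsilon$, $\lambda=\varepsilon/(\kappa\alpha^*)$ and $x=(1-\lambda)x^*+\lambda\hat x_0$. Then

$$s(\alpha,x)\ge\lambda\hat s_0+\big((1-\lambda)\varepsilon-\lambda\alpha\kappa\big)w(x^*)\ge\lambda\hat s_0.$$

Thus $\psi(0)-\psi(\alpha)\le m\ln(1/\lambda)$, and Lemma 2.1 applies. *Q.E.D.*

## 3 Applications

In this section, the *rate* of an instance is $\limsup_{\varepsilon\to0}N_p(\varepsilon)/\ln(1/\varepsilon)$. All the upper bounds are attained by Algorithm PCP($p$).

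### 3.1 Generalized Linear Fractional Programming

A program with $k$ ratios and $m$ constraints gives a system with $m+k$ rows and $\rho\le l=k$. The bound in [17, Section 3.4] is $O((m+k)k)$. System (2), with $\rho=k$ and $m+k$ rows, is such a program, with ratios $(x_{i-1}-x_i)/x_{i-1}$. For $m\ge k\ge2$, Theorems 2.1–2.3 give the following worst-case rates.

| | no predictor ($p=0$) | piecewise linear ($p=1$) |
|---|---|---|
| system as given | $\Theta(m\,k^{1/2})$ | $\Theta(m^{1/2}k^{3/4})$ |
| best repetition of rows | $\Theta(m^{1/2}k)$ | $\Theta(m^{1/4}k)$ |

Linear and linear fractional programs have $\rho=1$. There the first column reduces to the familiar rates $m$ and $\sqrt m$, and $N_1$ is bounded.

### 3.2 von Neumann Model of Economic Expansion

Here the system is $(\tilde B-\alpha\tilde A)x\ge0$, $x\ge0$, on the hyperplane $e^Tx=1$. Both matrices are nonnegative, $\tilde B$ has no zero row, and $\tilde A$ has no zero column. Assumptions 1 and 2 then hold [17, Section 3.3].

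**Theorem 3.1** *For models with $n$ goods and $n$ processes, where $n\ge4(p+2)$, the worst-case rate is $\Theta(n^{1+1/(2p+2)})$, with constants depending only on $p$.*

**Proof:** There are $2n$ rows and $\rho\le n$, so Theorem 2.1 gives the upper bound.

For the lower bound, take the rows $x_i\ge\alpha(x_i+x_{i+1})$ for $1\le i\le n$, with $x_{n+1}=0$. Then $\alpha^*=1$. Put $t=1-\alpha$ and $x_i=t^{i-1}\xi_i$. After scaling its rows, the system reads

$$\xi_i\ge(1-t)\xi_{i+1},\qquad\xi_i\ge0,\qquad\sum_it^{i-1}\xi_i=1.$$

At $t=0$ this system is bounded and strictly feasible. By the implicit function theorem, its center tends to some $\xi^0>0$ as $t\to0$. Each $x_i$ is a slack. So for $t$ below some $t_1>0$, (1) shows that every approximate center satisfies

$$x_i=\xi^0_i\,t^{i-1}(1+\theta_i),\qquad\sum_i\theta_i^2\le1/2.$$

Let $a=\lfloor n/(p+2)\rfloor\ge4$. Consider the $a$ disjoint progressions $\{i,i+a,\dots,i+(p+1)a\}$, $1\le i\le a$. On at least half of them, all $|\theta_j|\le a^{-1/2}$.

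Apply Lemma 4.4 below, with $\eta=a^{-1/2}$, to each flat and each progression. We obtain $aN_p(\varepsilon)$ sets, each of length at most $C_pa^{-1-1/(2p+2)}$. They cover every point of $(\ln\varepsilon,\ln t_1)$ at least $a/2$ times. Hence $N_p(\varepsilon)\ge c_p\,a^{1+1/(2p+2)}\ln(t_1/\varepsilon)$. *Q.E.D.*

## 4 Proofs of Main Theorems

We begin with the structure of the system near $\alpha^*$. Put $t=\alpha^*-\alpha$, $P_t=\mathcal X_{\alpha^*-t}$ and $z(x)=s(\alpha^*,x)$, so that the slack vector is $z(x)+tw(x)$.

In linear programming, the slacks along a weighted central path have order $1$ or $t$, and rescaling them gives a limiting center problem [1]. The first lemma extends this picture.

**Lemma 4.1** *After an affine change of variables, there are integers $g_1,\dots,g_n$ and $q_1,\dots,q_m$ in $[0,\rho]$ with the following properties, where $D_t=\mathrm{diag}(t^{g_j})$.*

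*(i) The functions $\sigma_i(t,\xi)=t^{-q_i}s_i(\alpha^*-t,D_t\xi)$ and $\mu_i(t,\xi)=t^{1-q_i}w_i(D_t\xi)$ are polynomial in $t$ and affine in $\xi$.*

*(ii) The system $\sigma(0,\xi)\ge0$ is strictly feasible and defines a polytope $P$, on which $\mu(0,\xi)\ge0$.*

*(iii) Let $\xi$ be the $\omega$-center of this system, and put $r^0_i=\mu_i(0,\xi)/\sigma_i(0,\xi)$. Then $r_i^0=0$ if $q_i=0$, and for every integer $q\ge1$,*

$$\sum_{i:\,q_i=q}\omega_ir_i^0=\sum_{i:\,q_i\ge q}\omega_i. \tag{3}$$

**Proof:** For small $t>0$, the set of feasible bases is constant. So the vertices $v^a(t)$ of $P_t$ are rational functions of $t$. They are bounded, and hence analytic at $0$.

For an affine function $f$, let $\nu(f)$ be the least order of vanishing at $0$ among the functions $f(v^a(t))$. Since $P_t$ has interior, $\nu(f)<\infty$ for $f\ne0$. The subspaces $V_q=\{f\mid\nu(f)\ge q\}$ therefore decrease to $\{0\}$.

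Choose complements $V_q=U_q\oplus V_{q+1}$ with $1\in U_0$. Choose bases of the $U_q$, including the function $1$, and take the other $n$ basis elements as coordinates $x_j$. Let $g_j=\nu(x_j)$. If $f^{[q]}$ denotes the component of $f$ in $U_q$, then

$$f(D_t\xi)=\sum_{q\ge\nu(f)}t^qf^{[q]}(\xi).$$

The points $D_t^{-1}v^a(t)$ converge, so $D_t^{-1}P_t$ converges to a polytope $P$. For $0<\lambda\le1$ we have $P_{\lambda t}\subset P_t$, which in the limit gives $D_\lambda P\subset P$.

We claim that $P$ has interior. Suppose $f$ vanishes on $P$. Then so does $\sum_q\lambda^qf^{[q]}$ for all $\lambda\in(0,1]$, and hence so does each $f^{[q]}$. This means that $t^{-q}f^{[q]}(v^a(t))\to0$ for every $a$. Thus $f^{[q]}\in U_q\cap V_{q+1}=\{0\}$, and $f=0$.

Define $q_i=\min\{\nu(z_i),\nu(w_i)+1\}$. Then (i) holds, and with $w_i^{[-1]}=0$,

$$\sigma_i(0,\cdot)=z_i^{[q_i]}+w_i^{[q_i-1]}\ne0,\qquad\mu_i(0,\cdot)=w_i^{[q_i-1]}.$$

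Both functions are nonnegative on $P$, by passage to the limit. So $\sigma(0,\cdot)>0$ on the interior of $P$. Conversely, if $\sigma(0,\xi)>0$, then $D_t\xi\in P_t$ for small $t$, and so $\xi\in P$. This proves (ii).

For (iii), obtain $\xi'$ from $\xi$ by setting to zero all coordinates with $g_j\ge q$. Then $\sigma_i(0,\xi')$ equals $\sigma_i(0,\xi)$ if $q_i<q$, equals $\mu_i(0,\xi)$ if $q_i=q$, and is zero if $q_i>q$. Substituting $\xi'$ in the center identity (A.1) gives (3).

Finally, (3) shows that for each $q=1,\dots,\max_iq_i$, some $w_i$ has $\nu(w_i)=q-1$. Functions with distinct finite values of $\nu$ are linearly independent, so $\max_iq_i\le\rho$. Since $P$ is bounded, every coordinate occurs in some $\sigma_i(0,\cdot)$. Hence also $g_j\le\rho$. *Q.E.D.*

From now on, $\omega\in[\frac12,\frac32]^m$. By (3), the nonnegative numbers $r_i^0$ with $q_i=q$ sum to at most $3m$. Therefore

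$$\|r^0\|\le3m\sqrt\rho. \tag{4}$$

Let $\xi^\omega(t)$ be the $\omega$-center of $\sigma(t,\cdot)\ge0$. Put $\bar\sigma_i(t)=\sigma_i(t,\xi^\omega(t))$ and $\bar\mu_i(t)=\mu_i(t,\xi^\omega(t))$. The next lemma controls these functions uniformly in $\omega$.

**Lemma 4.2** *There is $H\ge\max\{1,1/\alpha^*\}$, independent of $\omega$, such that on $[0,1/H]$ we have $\bar\sigma_i\ge1/H$, and all derivatives of $\bar\sigma_i$ and $\bar\mu_i$ of orders $0,\dots,p+1$ have modulus at most $H$. For rational data of bit length $L$, one can take $\ln H\le C_pL^{O(1)}$.*

**Proof:** Let $\xi^0$ be the mean of the vertices of $P$. Let $H_0\ge m+n$ bound $1/\alpha^*$, the moduli of the coefficients of $\sigma$ and $\mu$, the norms of the points of $P$, and all $1/\sigma_i(0,\xi^0)$.

If $\|\xi-\xi^0\|=6H_0$, the midpoint of $\xi$ and $\xi^0$ is outside $P$, so some $\sigma_i(0,\xi)<-1/H_0$. Hence, for $0\le t\le H_0^{-C}$ with $C$ an absolute constant, the set $\sigma(t,\cdot)\ge0$ lies within distance $6H_0$ of $\xi^0$, and $\sigma_i(t,\xi^0)\ge1/(2H_0)$. Identity (A.1) then gives $\bar\sigma_i\ge1/(6mH_0)$.

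The ellipsoid of the Appendix lies in this set, so the inverse Hessian of the weighted barrier at $\xi^\omega(t)$ has norm $O(H_0^2)$. By the implicit function theorem, $\xi^\omega$ is analytic, including at $t=0$. Differentiate its optimality condition $j$ times. This expresses its $j$th derivative as the inverse Hessian applied to a polynomial in its lower derivatives, the $1/\bar\sigma_i$, and the coefficients of $\sigma(t,\cdot)$ and their derivatives. The polynomial has degree at most $C_j$ and at most $H_0^{C_j}$ terms. Induction on $j$ shows that $H=H_0^{C_p}$ suffices.

Now let the data be rational. Strict feasibility depends only on the signs of the minors of $[A+\alpha B,\,b+\alpha d]$, and it first fails at $\alpha^*$. So $\alpha^*$ is a root of a minor that is not identically zero. It is therefore algebraic, with degree and logarithmic height $L^{O(1)}$.

Call an element of $\mathbf Q(\alpha^*)$ *short* if its coordinates in the power basis have bit length $L^{O(1)}$. Quotients of short numbers are short, as are determinants of polynomial order with short entries. By Liouville's inequality, a nonzero short number has modulus between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$.

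By Cramer's rule, the Taylor coefficients of the $v^a$ up to order $\rho$ are short. Each $V_q$ with $q\le\rho+1$ is cut out by at most $n+1$ equations with such coefficients, and $V_{\rho+1}=\{0\}$. So the bases in Lemma 4.1 can be chosen short. The coefficients of $\sigma$ and $\mu$, the vertices of $P$, and the slacks at those vertices are then short. As $P$ has at most $2^m$ vertices, we can take $\ln H_0\le L^{O(1)}$. *Q.E.D.*

We can now bound the predictor step from below.

**Lemma 4.3** *Suppose $\Lambda\ge\sqrt{m\rho}$ and $\|r^0\|\le\Lambda\sqrt\rho$ for all $\omega\in[\frac12,\frac32]^m$. There is $t_0=c_pH^{-4}\le1/H$ such that every iteration that starts at a gap $t\le t_0$, other than the last, has $\beta_p\ge c_p\,t/\Gamma_p(\Lambda,\rho)$.*

**Proof:** Along the weighted path, the slacks and denominators are $s_i(t)=t^{q_i}\bar\sigma_i(t)$ and $w_i(t)=t^{q_i-1}\bar\mu_i(t)$. Write $(q)_j=q(q-1)\cdots(q-j+1)$. For $1\le j\le p+1$ and $0<t\le1/H$, Leibniz's rule and Lemma 4.2 give

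$$\Big|\frac{t^js_i^{(j)}}{s_i}-(q_i)_j\Big|\le C_p\rho^{j-1}H^2t,\qquad\Big|\frac{t^{p+1}w_i^{(p)}}{s_i}-(q_i-1)_p\,r_i^0\Big|\le C_p\rho^pH^4t.$$

Recall that $r_i^0=0$ when $q_i=0$. For $t\le t_0$, it follows that

$$|s_i^{(j)}|\le2\rho^js_i/t^j,\qquad|w_i^{(p)}|\le\rho^p(r_i^0+1)\,s_i/t^{p+1}. \tag{5}$$

Let $0\le h\le t/(8\rho)$. By (5) with $j=1$, each $s_i$ varies by a factor of at most $2$ on $[t-h,t]$.

The predicted slack $\tilde s_i=s_i(\alpha+h,X_p(h))$ is a polynomial in $h$ of degree at most $p+1$. It agrees with $s_i(t-h)$ to order $p$ at $h=0$, and its coefficient of $h^{p+1}$ is $\pm w_i^{(p)}(t)/p!$. Taylor's theorem and (5) now show that $\theta_i=\tilde s_i/s_i(t-h)-1$ satisfies

$$|\theta_i|\le C_p(h/t)^{p+1}\big(\rho^{p+1}+\rho^pr_i^0\big).$$

Consequently,

$$\|\theta\|\le C_p(h/t)^{p+1}\big(\rho^{p+1}\sqrt m+\Lambda\rho^{p+1/2}\big)\le2C_p\big(h\,\Gamma_p(\Lambda,\rho)/t\big)^{p+1}.$$

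Since $\Gamma_p(\Lambda,\rho)\ge\rho$, every $h\le c_pt/\Gamma_p(\Lambda,\rho)$ satisfies both $h\le t/(8\rho)$ and $\|\theta\|\le1/50$, for a small enough $c_p$. For such $h$, the predicted point is strictly feasible. By (A.2), its decrement is at most $1/300+(3/2)(1/50)<1/20$. *Q.E.D.*

The lower bounds for system (2) rest on the fact that a flat cannot stay close to a moment curve for long.

**Lemma 4.4** *Let $E$ be a $p$-flat and let $\phi_0,\dots,\phi_{p+1}$ be affine functions. Let $a>0$, $q\in\mathbf R$ and $0<\eta\le1/2$. Consider the $t>0$ for which some $x\in E$ satisfies*

$$|t^{-q-ja}\phi_j(x)-1|\le\eta,\qquad j=0,\dots,p+1.$$

*Their logarithms lie in at most $p+1$ intervals of total length at most $C_p\,\eta^{1/(p+1)}/a$.*

**Proof:** On $E$ there is a nontrivial relation $\sum_j\pi_j\phi_j=0$. With $u=t^a$, it gives $|\sum_j\pi_ju^j|\le\eta\sum_j|\pi_j|u^j$.

Factor $\sum_j\pi_ju^j=\pi\prod_i(u-\zeta_i)$ over $\mathbf C$. Then $\sum_j|\pi_j|u^j\le|\pi|\prod_i(u+|\zeta_i|)$, and so

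$$\prod_i\frac{\big|u-|\zeta_i|\big|}{u+|\zeta_i|}\le\eta.$$

There are at most $p+1$ factors. Hence some nonzero root satisfies $\tanh\big(\frac12\big|\ln u-\ln|\zeta_i|\big|\big)\le\eta^{1/(p+1)}$. This confines $\ln t$ to an interval of length $4\operatorname{artanh}(\eta^{1/(p+1)})/a$. Since $\eta\le1/2$, this length is at most $C_p\eta^{1/(p+1)}/a$. *Q.E.D.*

Two more lemmas prepare for Theorem 2.4(ii). The first is a standard estimate of approximate rank (see [4]). It uses the Johnson–Lindenstrauss lemma [8] in the following form: any $N$ vectors of norm at most $1$ can be mapped into dimension $O(\theta^{-2}\ln N)$ with each inner product changed by at most $\theta$.

**Lemma 4.5** *Let $R=2^j\ge2$. There is a skew-symmetric matrix $G$, indexed by $\{0,\dots,R-1\}$ and of rank $O(j^3)$, with $1\le G(u,v)\le3$ whenever $u<v$.*

**Proof:** Place the indices, in order, at the leaves of a complete binary tree. Let $f_u$ be the indicator vector of the nodes that have $u$ in their left subtree. Let $g_v$ indicate the nodes that have $v$ in their right subtree. Then $f_u^Tg_v$ is $1$ if $u<v$ and $0$ otherwise, and all squared norms are at most $j$.

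Taking $\theta=1/(4j)$ gives a matrix $F$ of rank $O(j^3)$ with $|F(u,v)-f_u^Tg_v|\le1/4$. Put $G=2(F-F^T)$. *Q.E.D.*

We extend $G$ from digits to words $a,c\in\{0,\dots,R-1\}^T$, where $T\ge3$, at almost no cost in rank. The formula is modelled on the vertical coordinate of the Heisenberg group, and was suggested by the rough vertical curves of [5].

Let $\lambda=1/100$. Put $\Phi_{ii}=G(a_i,c_i)$ and, for $i<j$,

$$\Phi_{ij}=G(a_i,c_j)-G(c_i,c_j)+G(a_i,a_j)-G(c_i,a_j).$$

For all $i\le j$, we have $|\Phi_{ij}|\le12$, and $\Phi_{ij}=0$ if $a_i=c_i$. Define

$$\Phi(a,c)=\sum_{1\le i\le j\le T}\lambda^{i+j}\Phi_{ij},\qquad v(c)=\sum_{i=1}^T(\lambda/R)^ic_i.$$

By skew-symmetry,

$$\Phi(a,c)=\sum_{i,j}\lambda^{i+j}G(a_i,c_j)+\varphi(a)-\varphi(c),\qquad\text{where }\ \varphi(a)=\sum_{i<j}\lambda^{i+j}G(a_i,a_j).$$

The double sum is a matrix of the form $YGY^T$. So the matrix $\Phi$ has rank $k_0\le\operatorname{rank}G+2$, whatever $T$ is.

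Let $\mathcal F$ be the span of the functions of $c$ that depend on at most three digits. Our variable is a linear functional $x$ on $\mathcal F$ with $x[1]=1$. These functionals form an affine space, which we identify with $\mathbf R^n$. We impose the Sherali–Adams inequalities [16]

$$x[\mathbf 1_C]\ge0\quad\text{for each set }C\text{ of words obtained by fixing three digits.} \tag{6}$$

There are $\binom T3R^3$ of them. They imply $x[f]\ge0$ for every nonnegative function $f$ of at most three digits. In particular they define a polytope, on which

$$|x[\Phi(a,\cdot)]|\le12\sum_{i\le j}\lambda^{i+j}<1/3. \tag{7}$$

**Lemma 4.6** *Fix a word $a$. Let $\delta_i(c)=|c_i-a_i|$ and $\zeta=\lambda^3/R$. If $x$ satisfies (6), then*

$$x\big[(v-v(a))\,\Phi(a,\cdot)\big]\ge\frac12\sum_{i=1}^T\zeta^i\,x[\delta_i].$$

**Proof:** The function in brackets is the sum, over all $h$ and all $i\le j$, of

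$$E_{hij}=(\lambda/R)^h(c_h-a_h)\,\lambda^{i+j}\Phi_{ij}.$$

There are three cases.

- If $h=i=j$, then $E_{hij}\ge\zeta^h\delta_h$ by Lemma 4.5.
- If $h\le i$ and $h<j$, then $E_{hij}\ge-12\lambda^{(i-h)+(j-h)}\zeta^h\delta_h$.
- If $h>i$, then $|c_h-a_h|\le R$ and $|\Phi_{ij}|\le12\delta_i$ give $E_{hij}\ge-12\lambda^{(h-i)+(j-i)}\zeta^i\delta_i$.

Each inequality involves only $c_h,c_i,c_j$, so it remains true when $x$ is applied. In each of the last two cases, the coefficients of a given term $\zeta^u\delta_u$ sum in modulus to at most $12((1-\lambda)^{-2}-1)<1/4$. Adding all the inequalities proves the lemma. *Q.E.D.*

We now prove the remaining theorems.

**Proof of Theorem 2.1:** By (4), Lemma 4.3 applies with $\Lambda=3m$. So at most $1+C_p\Gamma_p(m,\rho)\ln(\alpha^*/\varepsilon)$ iterations start at a gap $t\le t_0$.

By Lemma 2.1, there are at most $1+60(\psi(0)-\psi(\alpha^*-t_0))$ others. Lemmas 4.1 and 4.2 give

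$$\psi(\alpha^*-t_0)\ge-m\rho\ln(1/t_0)-m\ln H.$$

For rational data, $\psi(0)\le L^{O(1)}$ as well. This gives the assertions about $K$.

Suppose $\rho\le p$. The curve $t\mapsto D_t\xi^e(0)$ has degree at most $p$, so it lies in one $p$-flat. The ratios of its slacks to those of the center tend to $1$ as $t\to0$. It therefore consists of approximate centers for all small $t$. The rest of the path is covered by finitely many points, by Lemma 2.1 with $p=0$. *Q.E.D.*

**Proof of Theorem 2.2:** On $\mathcal X$ we have $1=x_0\ge x_1\ge\dots\ge x_\rho\ge0$. The nonzero denominators are $x_0,\dots,x_{\rho-1}$. For $t=1-\alpha>0$, the scaled slacks

$$\lambda_i=\frac{x_{i-1}}{t^{i-1}}-\frac{x_i}{t^i}\quad(i\le\rho),\qquad\lambda_{\rho+j}=\frac{y_j}{t^\rho}$$

map $\mathbf R^{m-1}$ bijectively onto the hyperplane $e^T\lambda=1$. So $\mathcal X_\alpha$ is a simplex with center $\lambda=e/m$. For $\alpha\ge1$, the first inequality cannot hold strictly on $\mathcal X$. This proves the assertions about the data.

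An approximate center satisfies $\|m\lambda-e\|\le1/2$. Since $x_i=t^i(1-\lambda_1-\dots-\lambda_i)$, we obtain

$$\Big|\frac{x_i}{(1-i/m)\,t^i}-1\Big|\le\frac{\sqrt i}{2(m-i)}\le\frac{\sqrt\rho}m\le\frac12,\qquad0\le i\le\rho.$$

Apply Lemma 4.4 with

$$a=\Big\lfloor\frac\rho{p+1}\Big\rfloor\ge\frac\rho{2p+2},\qquad q=0,\qquad\phi_j=\frac{x_{ja}}{1-ja/m},\qquad\eta=\frac{\sqrt\rho}m.$$

Each flat serves a set of values of $\ln t$ of length at most $C_p/\Gamma_p(m,\rho)$. These sets must cover $[\ln\varepsilon,0]$. *Q.E.D.*

**Remark:** On system (2), the first row shows that the quantity $\bar\alpha$ of [17] is at most $3t/(2m)$. So the original Algorithm PCP takes $\Omega(m\rho\ln(1/\varepsilon))$ iterations there, and a change of algorithm is needed to attain Theorem 2.1.

**Proof of Theorem 2.3:** (i) The new system has at most $2m$ rows. By (3), the $r_i^0$ with a given value of $q_i$ sum to at most $6m$. Copies of a row have equal $q_i$ and equal $r_i^0$, and fixed rows have $r_i^0=0$. Hence $r_i^0\le6m/\lceil m/l\rceil\le6l$, and $\|r^0\|^2\le36\,ml\rho$. Repeat the proof of Theorem 2.1 with $\Lambda=6\sqrt{ml}$.

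(ii) Let row $j$ occur $n_j\ge1$ times, and put $W_i=\sum_{j>i}n_j$. The center is $\lambda_j=n_j/W_0$. An approximate center has $\lambda_j=(1+\theta_j)n_j/W_0$ with $\sum_jn_j\theta_j^2\le1/4$.

Since $x_i=t^i\sum_{j>i}\lambda_j$ and $W_i\ge m/2$ for $i\le\rho$, the Cauchy–Schwarz inequality gives

$$\Big|\frac{W_0\,x_i}{W_i\,t^i}-1\Big|\le\frac1{2\sqrt{W_i}}\le\frac1{\sqrt{2m}}.$$

Apply Lemma 4.4 as before, now with $\eta=1/\sqrt{2m}$. *Q.E.D.*

**Proof of Theorem 2.4(ii):** Choose $k_0$ rows $\Phi^1,\dots,\Phi^{k_0}$ of the matrix $\Phi$ that span a parallelepiped of maximal volume. By Cramer's rule, every row can be written as $\Phi(a,\cdot)=\sum_jy_j(a)\Phi^j$ with $|y_j(a)|\le1$.

Our system consists of the inequalities (6), the $2k_0$ varying inequalities

$$x\big[(v-\alpha)(1\pm\Phi^j)\big]\ge0,\qquad j=1,\dots,k_0, \tag{8}$$

and $m-m_0$ copies of $x[v]\le1$, where $m_0=\binom T3R^3+2k_0$. We take $T$ to be the largest integer with

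$$m>8k_0m_0\,\zeta^{-T}. \tag{9}$$

*The assumptions.* Expectation under the uniform distribution on words is strictly feasible at $\alpha=0$. By (7), the denominators $x[1\pm\Phi^j]$ lie in $[2/3,4/3]$. So Assumptions 1 and 2 hold, and the condition is at most $2$.

Adding a pair of inequalities (8) gives $\alpha\le x[v]\le\max v<1$. For $\alpha<\max v$, a point mass at the largest word, mixed with a little of the uniform distribution, is strictly feasible. Thus $\alpha^*=\max v$. By the symmetry $a_i\mapsto R-1-a_i$, at least $R^T/2$ words $a$ have $v(a)\le\alpha^*/2$.

*An approximate center determines the word.* Fix such a word $a$, and let $x$ be an approximate center for $\alpha=v(a)$. The point mass at $a$ is feasible for this $\alpha$, so (A.1) gives

$$1-\hat x_\alpha[v]\ge(1-m_0/m)(1-\alpha).$$

Also by (A.1), the entries of the vector in (1) sum to zero. Their common value on the repeated row therefore has modulus at most $m_0/(m-m_0)$. It follows that $1-x[v]\ge(1-2m_0/m)(1-\alpha)$, and so

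$$x[v]-\alpha\le2m_0/m. \tag{10}$$

Now add the inequalities (8) with the nonnegative multipliers $(1\mp y_j(a))/(2k_0)$. The result is

$$x\big[(v-\alpha)\big(1-\Phi(a,\cdot)/k_0\big)\big]\ge0.$$

Together with Lemma 4.6 and (10), this gives $\frac12\zeta^Tx[\delta_i]\le2k_0m_0/m$ for every $i$. By (9), $x[\delta_i]<1/2$. Hence $x[\mathbf 1_{\{c_i=u\}}]$ exceeds $1/2$ for $u=a_i$, and is below $1/2$ for every other digit $u$.

*Counting flats.* Approximate centers for different words thus lie in different open cells of the arrangement of the $TR$ hyperplanes $x[\mathbf 1_{\{c_i=u\}}]=1/2$. A $p$-flat meets at most $\sum_{j\le p}\binom{TR}j\le(TR+1)^p$ of these cells. Therefore

$$N_p(\alpha^*/2)\ge\frac{R^T}{2(TR+1)^p}.$$

For fixed $R$ and $m\to\infty$, (9) gives $T=(1-o(1))\ln m/\ln(10^6R)$. The lower bound is then $m^{\ln R/\ln(10^6R)-o(1)}$.

Choose $R$ to be the least power of two with $R\ge10^{6/\gamma}$. The exponent exceeds $1-\gamma$ for large $m$, and $l=2k_0=O(\ln^3R)=O(\gamma^{-3})$. *Q.E.D.*

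## A Appendix

Let $Ax\le b$ be a bounded, strictly feasible system, and put $s(x)=b-Ax$.

### A.1 Weighted Centers

For $\omega>0$, the *$\omega$-center* $x^\omega$ maximizes $\sum_i\omega_i\ln s_i(x)$. It is the unique strictly feasible point with $A^TS^{-1}\omega=0$. Equivalently,

$$\sum_i\omega_i\,\frac{s_i(x)}{s_i(x^\omega)}=\sum_i\omega_i\qquad\text{for all }x\in\mathbf R^n. \tag{A.1}$$

### A.2 Closeness and Newton's Method

For a strictly feasible $x$, let $M=S^{-1}A$, and let $\Pi$ be the orthogonal projector onto the range of $M$. The ellipsoid $\{x+v\mid\|Mv\|\le1\}$ consists of feasible points. The *Newton decrement*, which is the third measure of closeness in [17], is

$$\tau(x)=\|\Pi e\|=\max_{v\ne0}\frac{e^TMv}{\|Mv\|}.$$

Suppose $s_i(x)=(1+\theta_i)s_i(x^\omega)$. The vector $u$ with $u_i=\omega_i(1+\theta_i)$ satisfies $M^Tu=0$. Hence

$$\tau(x)=\|\Pi(e-u)\|\le\|\omega-e\|+\|\omega\|_\infty\|\theta\|. \tag{A.2}$$

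**Lemma A.1 ([13], Theorems 4.1.13 and 4.1.14)** *Let $\hat x$ be the center, and suppose $\tau=\tau(x)<1$. Then*

$$\sum_i\ln\frac{s_i(\hat x)}{s_i(x)}\le-\tau-\ln(1-\tau),\qquad\|M(x-\hat x)\|\le\frac\tau{1-\tau}.$$

*The Newton iterate $x^+=x-(M^TM)^{-1}M^Te$ is strictly feasible, and $\tau(x^+)\le(\tau/(1-\tau))^2$.*

For $\tau\le1/20$, these three bounds are at most $0.0013$, $1/19$ and $1/361$. The second implies $\|\hat S^{-1}s(x)-e\|\le1/18$, so $x$ satisfies (1).
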